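\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\Om}{\Omega_{\forall\exists}}
\newcommand{\Sg}{\Sigma_{\forall\exists}}
\DeclareMathOperator{\MID}{mid}
\DeclareMathOperator{\MAG}{mag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Zonotope Inner Approximation of Robot Capabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
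The capabilities shared by all instances of an uncertain robot can be modeled as the intersection of the images of a box under all members of an interval matrix. Pickard, Padois, Hlad\'ik, and Daney showed that this intersection contains the nominal zonotope scaled about its center by an explicit factor $r$, provided that the midpoint matrix has full row rank and $r\ge0$. We prove their theorem with one chain of inequalities, evaluated at one explicit vertex of the box. The proof needs no Minkowski sum, cancellation law, or fixed-point theorem, and it treats $r=0$ like any other value. It also works for any right inverse of the midpoint matrix and for a separate radius in each coordinate, provided that these radii are nonnegative.
\end{abstract}

\begin{IEEEkeywords}
Interval linear systems, zonotopes, inner approximations, strong solvability
\end{IEEEkeywords}

\section{Introduction}

A motion planner should only request velocities and forces that the robot can deliver. These quantities are often related to the joint variables by a linear system
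\begin{equation}\label{eq:system}
\bA\bx=\bb,\qquad \bA\in\mathbb{R}^{m\times n},
\end{equation}
where $\bx$ is confined to a box $[\bx]$. An example is the velocity model $\bJ(\bq)\dot{\bq}=\dot{\bx}$ with bounded joint velocities. When the configuration or the geometry is uncertain, $\bA$ is only known to lie in an interval matrix $[\bA]$. A request $\bb$ is then reliable if \eqref{eq:system} has a solution in $[\bx]$ for every $\bA\in[\bA]$.

Pickard, Padois, Hlad\'ik, and Daney~\cite{PPHD} give several inner approximations for such problems. Their n-cube and n-ball results fit a simple shape into a set that is already described by inequalities. Their Theorem~5, which we take as the main theorem, does more: it gives a closed-form zonotope of reliable requests, although testing a single request is co-NP-hard~\cite[Thm.~4]{PPHD}. It assumes that the midpoint of $[\bA]$ has full row rank and that a certain scaling factor is nonnegative.

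The proof in~\cite{PPHD} is the only published one that we know of. It encloses the effect of the matrix error in an auxiliary box, reduces the claim to an inclusion involving a Minkowski sum, and verifies that inclusion with the pseudoinverse. The reduction is valid, but it is stated without justification, and it needs one because the error depends on the solution being sought. R{\aa}dstr\"om's cancellation law~\cite{Rad} supplies the missing step. So does a fixed-point theorem, as in the Krawczyk--Moore existence test~\cite{Moore}.

Related inclusions arise in reachability and range computation. Serry and Liu~\cite[Lemma~6]{SL} shrink a set to compensate for a matrix error; their factor is a different, norm-based one, and they assume full row rank of the true matrix. Vinod, Weiss, and Di~Cairano~\cite[Thm.~1]{VWD} use a right inverse to shrink generators in the presence of an additive disturbance. The tests in~\cite{GJ,MGKP} apply to nonlinear maps, under a strict inclusion hypothesis, and are proved topologically.

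The contribution of this work is a direct proof of~\cite[Thm.~5]{PPHD} at full strength. Instead of solving \eqref{eq:system}, we check that $\bb$ satisfies each inequality that bounds the image of $[\bx]$. One vertex of $[\bx]$, read off from a sign pattern, certifies each inequality. The ingredients are classical. Dual certificates and sign vectors underlie Rohn's treatment of strong solvability~\cite{Rohn}, and testing one direction at a time is the usual support-function proof of the cancellation law~\cite{Schneider}. The scaling factor and the use of the pseudoinverse are due to~\cite{PPHD}. Our observation is that choosing the vertex first makes the intermediate steps unnecessary.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:classes} defines the sets. Section~\ref{sec:inner} contains the proof, a comparison with the earlier argument, and a brief treatment of inscribed balls. Section~\ref{sec:app} interprets the vertex for a manipulator.

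\section{Notation}\label{sec:notation}

We follow the notation of~\cite{PPHD}. An interval $[x]=[\underline{x},\overline{x}]$ has
\begin{enumerate}
\item \emph{midpoint} $\MID([x])=(\underline{x}+\overline{x})/2$;
\item \emph{radius} $\Delta[x]=(\overline{x}-\underline{x})/2$;
\item \emph{magnitude} $\MAG([x])=\max(|\underline{x}|,|\overline{x}|)$.
\end{enumerate}
These operations, absolute values, and inequalities act entrywise on vectors and matrices. We abbreviate $\bA_c=\MID([\bA])$, so that all $\bA\in[\bA]$ and $\bx\in[\bx]$ satisfy
\begin{equation}\label{eq:bounds}
|\bA-\bA_c|\le\Delta[\bA],\qquad |\bx|\le\MAG([\bx]).
\end{equation}
If $\bA_c$ has full row rank, its pseudoinverse is $\bA_c^\dagger=\bA_c^T(\bA_c\bA_c^T)^{-1}$, and $\bA_c\bA_c^\dagger=\bI$. The vectors $\ba$, $\bg$, and $\bh$ are rows. We set $\sgn(t)=1$ for $t\ge0$ and $\sgn(t)=-1$ otherwise.

\section{Classes of Problems}\label{sec:classes}

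\subsection{Problems $\Om([\bA],[\bx])$ and $\Om(\bA,[\bx])$}

The capabilities of one instance form the zonotope
\begin{equation}
\Om(\bA,[\bx])=\{\bA\bx \mid \bx\in[\bx]\},
\end{equation}
and the shared capabilities form the set
\begin{equation}\label{eq:inter}
\Om([\bA],[\bx])=\bigcap_{\bA\in[\bA]}\Om(\bA,[\bx]).
\end{equation}

The only geometric fact that we use is that a zonotope $Z$, of any dimension, is the intersection of the half-spaces $\bh\bb\le d$ containing it. We recall the standard reason. If $\bb_0\notin Z$, let $\bp$ be a point of the compact convex set $Z$ nearest to $\bb_0$, and put $\bh=(\bb_0-\bp)^T$. Then $\bh\bb_0>\bh\bp$. On the other hand, $\bh\bb\le\bh\bp$ for all $\bb\in Z$, since otherwise a small step from $\bp$ toward $\bb$ would reduce the distance to $\bb_0$.

\subsection{Problem $\Sg([\bA],[\bb])$}

The other class studied in~\cite{PPHD} is the tolerance solution set
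\begin{equation}
\Sg([\bA],[\bb])=\{\bx \mid \bA\bx\in[\bb]\ \text{for all}\ \bA\in[\bA]\}.
\end{equation}
It appears only in Section~\ref{sec:sigma}.

\section{Inner Approximations}\label{sec:inner}

\subsection{$\Om([\bA],[\bx])$ Inner Approximations}

The following is~\cite[Thm.~5]{PPHD}. The condition $\Delta[\bx]>0$ is implicit there, since the formula divides by these radii.

\begin{theorem}[Inner zonotope]\label{th:main}
Let $\bA_c$ have full row rank, let $\Delta[\bx]>0$, and define
\begin{equation}\label{eq:r}
r=\min_{i=1,\dots,n}
\frac{\bigl(\Delta[\bx]-|\bA_c^\dagger|\,\Delta[\bA]\MAG([\bx])\bigr)_i}{\Delta[\bx]_i}.
\end{equation}
If $r\ge0$, then the box $[\by]=\MID([\bx])+[-r,r]\,\Delta[\bx]$ satisfies
\begin{equation}\label{eq:goal}
\Om(\bA_c,[\by])\subseteq\Om([\bA],[\bx]).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\bA\in[\bA]$, $\by\in[\by]$, and a half-space $\bh\bb\le d$ containing $\Om(\bA,[\bx])$. It suffices to show that $\bh\bA_c\by\le d$. Put $\bg=\bh\bA_c$, so that $\bh=\bg\bA_c^\dagger$, and let $\bx$ be the vertex of $[\bx]$ given by
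\begin{equation}\label{eq:vertex}
x_i=\MID([\bx])_i+\sgn(g_i)\,\Delta[\bx]_i .
\end{equation}
Then $\bg(\bx-\by)\ge(1-r)|\bg|\,\Delta[\bx]$. Hence, by \eqref{eq:bounds} and then \eqref{eq:r},
\begin{align}
d-\bh\bA_c\by
&\ge\bh\bA\bx-\bh\bA_c\by \notag\\
&=\bg(\bx-\by)+\bg\bA_c^\dagger(\bA-\bA_c)\bx \label{eq:chain}\\
&\ge|\bg|\bigl((1-r)\Delta[\bx]-|\bA_c^\dagger|\,\Delta[\bA]\MAG([\bx])\bigr) \notag\\
&\ge0. \notag
\end{align}
\end{proof}

The proof uses the pseudoinverse only as a right inverse, and it does not need the same factor in every coordinate. This gives the variant below, which also allows zero entries in $\Delta[\bx]$. The same two freedoms appear, for additive disturbances, in~\cite[Thm.~1]{VWD}.

\begin{theorem}[Inner zonotope with separate radii]\label{th:radii}
Let $\bA_c\bR=\bI$ and define
\begin{equation}
\brho=\Delta[\bx]-|\bR|\,\Delta[\bA]\MAG([\bx]).
\end{equation}
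If $\brho\ge0$, then \eqref{eq:goal} holds for $[\by]=\MID([\bx])+[-\brho,\brho]$.
\end{theorem}

\begin{proof}
Choose $\bA,\by,\bh,d,\bg,\bx$ as before. Now $\bh=\bg\bR$ and $\bg(\bx-\by)\ge|\bg|(\Delta[\bx]-\brho)$. Thus \eqref{eq:chain} holds with $\bR$ in place of $\bA_c^\dagger$ and $\Delta[\bx]-\brho$ in place of $(1-r)\Delta[\bx]$, and its third line is zero.
\end{proof}

For instance, the example of~\cite{PPHD} has $[\bx]=[-1,1]^3$, all entries of $\Delta[\bA]$ equal to $0.01$, and
\begin{equation*}
\bA_c=\begin{pmatrix}
0.8947&0.6707&0.2409\\
0.3348&0.3899&0.6958
\end{pmatrix}.
\end{equation*}
Theorem~\ref{th:main} gives $r\approx0.929$, as reported there. Theorem~\ref{th:radii} with $\bR=\bA_c^\dagger$ gives $\brho\approx(0.957,\,0.984,\,0.929)^T$.

\subsection{Comparison with the Earlier Argument}

The proof in~\cite{PPHD} introduces the box $[\bz]=[-1,1]\,\Delta[\bA]\MAG([\bx])$ and establishes
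\begin{equation}\label{eq:mink}
\Om(\bA_c,[\by])+[\bz]\subseteq\Om(\bA_c,[\bx]).
\end{equation}
Given $\bA\in[\bA]$, $\by\in[\by]$, and $\bx\in[\bx]$, this provides some $\bx'\in[\bx]$ with
\begin{equation*}
\bA_c\by+(\bA_c-\bA)\bx=\bA_c\bx'.
\end{equation*}
To conclude that $\bA\bx=\bA_c\by$, one must still find an $\bx$ for which $\bx'=\bx$ is allowed. There are three standard ways to finish.
\begin{itemize}
\item \emph{Cancellation.} Show the further inclusion $\Om(\bA_c,[\bx])\subseteq\Om(\bA,[\bx])+[\bz]$ and combine it with \eqref{eq:mink}. Then use the law of~\cite{Rad}: $P+C\subseteq Q+C$ implies $P\subseteq Q$ when $Q$ is closed and convex and $C$ is nonempty and bounded.

\item \emph{Fixed point.} Show that $T(\bx)=\by+\bA_c^\dagger(\bA_c-\bA)\bx$ maps $[\bx]$ into itself. This is quick, but the existence of a solution is then left to Brouwer's theorem or, as $T$ is affine, to an averaging and limiting argument.

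\item \emph{Contraction.} In the norm $\max_i|x_i|/\Delta[\bx]_i$, the map $T$ has Lipschitz constant at most $1-r$. This settles $r>0$ only. For $[A]=[0,2]$ and $[x]=[-1,1]$ we have $r=0$, and $A=2$ gives $T(x)=-x$. The same data admit $A=0$, so the true matrix need not have full row rank either.
\end{itemize}
Each route consists of an inclusion followed by a separate argument that turns it into solvability. The chain \eqref{eq:chain} replaces both stages. It introduces no auxiliary set or map, and it relies only on the half-space description of a zonotope, which~\cite{PPHD} already uses to inscribe n-cubes and n-balls.

\subsection{$\Sg([\bA],[\bb])$ Inner Approximations}\label{sec:sigma}

Passing to a vertex first also shortens the derivation of the largest inscribed n-ball in~\cite[Thm.~10]{PPHD}, which there goes through a quasiconcavity lemma. The statement below combines the known vertex description of the tolerance solution set~\cite{Sharaya} with the usual Chebyshev center constraints~\cite{BV}. Let $[\ba_i]$ be row $i$ of $[\bA]$. For a norm on $\mathbb{R}^n$, write $\|\ba\|_*=\max\{\ba\bx\mid\|\bx\|\le1\}$.

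\begin{theorem}[Inscribed balls]\label{th:ball}
Let $t\ge0$. The ball $\{\bx\mid\|\bx-\bx_0\|\le t\}$ lies in $\Sg([\bA],[\bb])$ if and only if
\begin{equation}\label{eq:ball}
\underline{b}_i+t\|\ba\|_*\le\ba\bx_0\le\overline{b}_i-t\|\ba\|_*
\end{equation}
for every $i$ and every vertex $\ba$ of $[\ba_i]$.
\end{theorem}

\begin{proof}
A point $\bx$ lies in $\Sg([\bA],[\bb])$ exactly when $\ba\bx\in[b_i]$ for all $i$ and all $\ba\in[\ba_i]$. Since $\ba\bx$ is linear in $\ba$, the vertices of $[\ba_i]$ suffice. As $\bx$ runs over the ball, $\ba\bx$ runs over $\ba\bx_0+[-t,t]\,\|\ba\|_*$.
\end{proof}

For the Euclidean norm, maximizing $t\ge0$ over $(\bx_0,t)$ subject to \eqref{eq:ball} is the linear program of~\cite[Thm.~10]{PPHD}. As noted there, its size is exponential.

\section{Applications}\label{sec:app}

The vertex \eqref{eq:vertex} has a physical meaning in the velocity problem, where $[\bA]$ encloses the Jacobian matrices and $[\bx]$ holds the joint velocity limits. It depends on the direction $\bh$ and on the nominal Jacobian, but not on $\bA$ or $\by$. Under the hypotheses of Theorem~\ref{th:main}, the last three lines of \eqref{eq:chain} therefore give
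\begin{equation}
\min_{\bA\in[\bA]}\bh\bA\bx\ \ge\ \max_{\by\in[\by]}\bh\bA_c\by .
\end{equation}
Suppose that each joint is driven at the limit that the nominal model favors for the direction $\bh$. Then, whichever Jacobian in $[\bA]$ is the true one, the end-effector velocity along $\bh$ is at least that of any point of the inner zonotope. Only this component is guaranteed. Producing a prescribed velocity vector still requires, in general, a command that depends on $\bA$.

\section{Conclusion}

When the midpoint matrix has full row rank and the scaling factor is nonnegative, the zonotope inner approximation of~\cite{PPHD} follows from testing each bounding half-space at a single vertex of the input box. The argument covers the boundary case $r=0$ and rank-deficient members of the interval matrix. It also identifies, for each direction, one command that meets the certified bound in that direction for the whole family.

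\end{document}
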